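# Nearly Optimal Trade-offs between Listening and Best-of-Both-Worlds Regret in Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often $V$ cooperating agents must hear from one another to learn a $K$-armed bandit whose losses may be stochastic or adversarial. A recent algorithm has nearly optimal individual regret in both regimes and sends in only $\mathcal O(\log T)$ of the $T$ rounds under stochastic losses. It assumes that listening is free and that links never fail. We show that neither assumption can be removed.

Suppose that each agent listens in at most $B\log T$ rounds, $B\ge1$, and has adversarial regret at most $T^{0.9}$. On every Bernoulli instance with means in $[1/4,3/4]$, a unique best arm and gaps $\Delta_i\le c/B$, the optimal worst-agent regret as $T\to\infty$ is $\Theta\big(\sum_{i:\Delta_i>0}\log T/(\min\{V,B\}\Delta_i)\big)$, with universal constants. A linear speedup therefore takes $\Theta(V\log T)$ listening rounds. We also determine, up to logarithmic factors, how much listening the known finite-horizon bounds require. The answer is $T^{1/4}$ rounds when $K=V=T$. If listening is free but links may fail silently, then on small gaps $B$ sending rounds limit an agent's speedup to $B$ times its neighborhood size, up to logarithmic factors. The lower bounds hold on every graph and allow unlimited packets. The matching algorithms assume a known graph.

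## 1 Introduction

Agents that face the same bandit can divide the work of exploration. Under stochastic losses, $V$ agents on any connected graph can each reduce the leading term of their regret by a factor of $V$ (Barnea et al., 2025). On a complete graph, logarithmically many synchronizations give this speedup up to logarithmic factors (Karpov & Zhang, 2024). Separately, a single agent can protect itself against adversarial losses at a constant-factor cost in stochastic regret (Auer & Chiang, 2016; Zimmert & Seldin, 2021).

Anonymous (2027, Theorem 4.1) combines the two benefits. For suboptimality gaps $\Delta_i$, write
$$H=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\qquad R^{\rm sto}=\min\Big\{\frac HV,\sqrt{\frac{KT}V}\Big\},\qquad R^{\rm adv}=\sqrt{\frac{KT}V}+K^{1/4}\sqrt T .$$
Their algorithm gives each agent regret
$$\widetilde{\mathcal O}(\sqrt K+R^{\rm sto})\ \text{ (stochastic)},\qquad \widetilde{\mathcal O}(R^{\rm adv})\ \text{ (adversarial)},\tag{1}$$
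with $\mathcal O(\log T)$ sending rounds under stochastic losses. A few agents watch each discarded arm and raise an alarm if it improves. Everyone else takes the absence of an alarm as evidence that the arm is still bad.

This inference needs receivers that stay on and links that stay intact. It is unavailable to a sensor that sleeps, a client that synchronizes periodically, or an agent whose neighbor may crash. This raises three questions.

1. *Can logarithmic communication give a robust speedup when listening is counted?*
2. *How much listening do the bounds in (1) require?*
3. *What is achievable when listening is free but links may fail?*

**Contributions.** Our main result is an instance-wise lower bound (Theorem 4.3). Together with two algorithms for known graphs, it gives the following answers. Table 1 lists the rates.

- With $B\log T$ listening rounds, the best asymptotic speedup of a robust algorithm on small-gap Bernoulli instances is $\Theta(\min\{V,B\})$ (Corollary 4.4). Robustness alone needs no communication, and a linear speedup alone needs $\mathcal O(\log T)$ rounds. Together they need $\Theta(V\log T)$.
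- The bounds in (1) require $\widetilde\Theta(B^*)$ listening rounds in the stochastic regime, where $B^*=\max\{1,\min\{V,T/R^{\rm adv}\}\}$. This holds at every agent of every graph (Corollary 4.5).
- If links may fail, $B$ sending rounds give agent $v$ a speedup of at most $B|\mathcal N(v)|$ on small gaps, where $\mathcal N(v)$ is its neighborhood. This is attained up to logarithmic factors, the cap $V$ and an additive $\sqrt K$ (Corollary 4.6). On large networks, any algorithm with the stochastic guarantees of Anonymous (2027) can be forced into nearly linear regret at a leaf by one link failure.

**Table 1.** Orders of individual regret and of communication under stochastic losses. The first two rows are asymptotic and assume a unique best arm. The other rows omit logarithmic factors. "Failures" indicates whether the adversarial bound survives lost packets.

| Reference | Stochastic | Adversarial | Sending | Listening | Failures |
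|---|---|---|---|---|---|
| Zimmert & Seldin (2021) | $H\log T$ | $\sqrt{KT}$ | $0$ | $0$ | ✓ |
| **Theorem 4.1** | $\frac{H\log T}{\min\{V,B\}}$ | $\sqrt{KT\log K}$ | $B\log T$ | $B\log T$ | ✓ |
| Anonymous (2027) | $\sqrt K+R^{\rm sto}$ | $R^{\rm adv}$ | $1$ | $T$ | ✗ |
| **Corollary 4.5** | $\sqrt K+R^{\rm sto}$ | $R^{\rm adv}$ | $B^*$ | $B^*$ | ✗ |
| **Corollary 4.6** | $\sqrt K+\frac H{\min\{V,B\lvert\mathcal N(v)\rvert\}}$ | $\sqrt{KT}$ | $B$ | $B\lvert\mathcal N(v)\rvert$ | ✓ |

**Related Work.** In the collaborative model of Tao et al. (2019), each synchronization fixes the time of the next. Agents know when to listen, so our lower bound applies to that model. The closest regret lower bound there is due to Karpov & Zhang (2024). It concerns stochastic losses alone and forces at most logarithmically many rounds. Qiu et al. (2026) obtain distributed best-of-both-worlds bounds by communicating in every round. Charging for listening is standard in the sleeping model of distributed computing (Chatterjee et al., 2020).

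Madhushani et al. (2021) study random link failures under stochastic losses. Neighborhood sizes appear in the adversarial upper bounds of Bar-On & Mansour (2019) and, for restricted messages, in the lower bounds of Yi & Vojnović (2023). We show that they govern fault-tolerant learning with few sending rounds even when messages are unrestricted.

Our lower bound hides an improved arm in a poorly explored interval, as do Garivier & Moulines (2011) and Auer & Chiang (2016). The new step is to hide a steep improvement between two contacts, where the observations of other agents are of no use. Our algorithms use the test-and-switch approach of Bubeck & Slivkins (2012). Other borrowed components are credited in Section 3.1.

## 2 Preliminaries

There are $V\ge2$ agents on a connected graph $G$, $K\ge2$ arms and a known horizon $T$. The set $\mathcal N(v)$ consists of $v$ and its neighbors. In round $t$, agent $v$ draws an arm $I_t^v$ and observes $X_t^v(I_t^v)\in[0,1]$. The loss regimes are those of Anonymous (2027).

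**Adversarial regime.** Given the full history $\mathcal F_{t-1}$, all vectors $X_t^v$ have the same mean $\ell_t$. They are jointly independent of the fresh coins that select the actions. The adversary is *oblivious* if the loss process does not depend on the play and the $\ell_t$ are fixed in advance. In general it is *adaptive*.

**Stochastic regime.** Losses are independent over agents and rounds, with means $\mu_i$. Put $\mu_*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu_*$. A *Bernoulli instance* has Bernoulli losses with all means in $[1/4,3/4]$.

**Communication model.** At the end of each round, an agent uses its own history and any private or shared coins to decide what to send and on which links to listen. A packet crosses one link and is received only if the recipient listens on that link. A *sending round* of an agent is one in which it sends on some link. A *listening round* is one in which it listens on some link.

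Links are reliable unless stated otherwise. Over *unreliable* links the adversary may adaptively drop any packets, and a dropped packet looks like silence. Stochastic regret and communication cost are always measured over reliable links.

**Objective.** The individual regret is $R^v(T)=\max_i\mathbb E\sum_{t\le T}(X_t^v(I_t^v)-X_t^v(i))$. Given a target $R$ for the adversarial regret, we write
$$g_i=\Delta_i+R/T.$$
The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide powers of $\Gamma=\log(KVT)$.

## 3 Algorithms

### 3.1 Overview and High-Level Ideas

At time $n$, an arm with gap $\Delta$ trails the best arm by $n\Delta$. Suppose an agent hears from others $B$ times between rounds $n$ and $2n$. If $B\Delta$ is small, the arm can catch up within one silent window by lowering its mean by order $B\Delta$. Ruling this out takes order $(B\Delta)^{-2}$ of the agent's own plays. The $B$ windows together cost regret of order $1/(B\Delta)$.

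Both algorithms pay this local cost and leave slower changes to shared tests. Algorithm 1 is optimal up to constants at long horizons. Algorithm 2 loses logarithmic factors, but it covers every horizon and exploits large neighborhoods.

Delegated testing, growing groups with stored gaps, and the cooperative fallback come from Anonymous (2027). Algorithm 1 offsets late detection by earlier negative regret, following Auer & Chiang (2016). Its test is the statistic of Page (1954), sampled at a rate that grows quadratically with the evidence. Algorithm 2 relays information from agents with larger neighborhoods, in the spirit of Bar-On & Mansour (2019).

### 3.2 Cells and Passes

Let $W$ be the least power of two that is at least $80B$. For a power of two $n$, *epoch $n$* consists of the rounds in $(n,2n]$. All schedules stop at $T$.

For an integer $m\ge1$, choose a maximal set of centers at pairwise distance more than $2m$. Assign each agent to its nearest center, breaking ties by index. The classes are the *$m$-cells*. Each has a shortest-path tree of height at most $2m$. It contains the ball of radius $m$ around its center, and hence at least $\min\{V,m\}$ agents.

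A *pass* aggregates records up this tree, level by level, and sends the result back down. It takes $4m$ rounds, and each member sends in at most two and listens in at most two. A member forwards only if every packet it expected has arrived. Packets of concurrent tasks are concatenated.

### 3.3 Algorithm 1: A Sentinel and Local Detectors

An agent *switches* by ending all communication and running Exp3 (Auer et al., 2002) for the remaining rounds. It switches whenever a scheduled packet fails to arrive. Let $T_0$ be the least power of two that is at least $\sqrt T$, and let $\nu=\lceil\sqrt{\log T}\rceil$.

**Stage 1: elimination.** In each batch, every agent plays each surviving arm $\nu$ times. A pass on the single $V$-cell then pools the observations, ignoring plays made during the pass. After batch $j$, let $\tilde\mu_i$ be the empirical means and $r_j=\sqrt{2\log T/(V\nu j)}$. A surviving arm whose empirical gap $x$ among the survivors is at least $8r_j$ is removed, with stored values
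$$\lambda_i=x/4,\qquad h_i=\tilde\mu_i-3x/8 .$$
The first pass also announces a uniformly random agent, the *sentinel*. If two arms survive $\lceil\log T\rceil$ batches, everyone switches. Otherwise the survivor $\hat\imath$ is played through round $T_0$.

**Stage 2: monitoring.** Each epoch $n\ge T_0$ is divided into $W$ equal windows. In the first round of each window, the sentinel starts a one-bit heartbeat along a spanning tree. Each agent listens in the round when the heartbeat is due and then forwards it.

The sentinel's *periods* are the epochs, of length $w=n$. The periods of other agents are the windows, of length $w=n/W$. For $i\ne\hat\imath$, put $D=\lambda_in/16$ and $a=w/D$. If $a>1$, the agent keeps a statistic $Y$ for arm $i$, reset to zero at the start of each period. It plays $i$ with probability
$$p=(a^2+Y^2)/w,$$
and after observing the loss $X$ of that arm it sets $Y\leftarrow(Y+h_i-X)_+$. All remaining probability goes to $\hat\imath$.

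The agent switches after round $t$ if some $Y$ exceeds $\log^2T$, or if
$$\sum_{T_0<s\le t}\Big(X_s^v(I_s^v)-\min_{i\ne\hat\imath}(h_i-\lambda_i)\Big)>T_0.\tag{2}$$

### 3.4 Algorithm 2: Certified Lower Bounds and Mode Switch

The inputs are $B$, $R$ and integers $1\le d_v\le|\mathcal N(v)|$. Each agent fixes a set $\mathcal M(v)\subseteq\mathcal N(v)$ of size $d_v$ that contains $v$. Its *peers* are $\mathcal P(v)=\{u\in\mathcal M(v):d_u\le2d_v\}$. We choose large universal constants $c_1,\dots,c_4$ in this order and put $\Lambda=c_3\Gamma^4$.

If $T\le\max\{8,\sqrt K\}$, agents play arbitrarily and never communicate. Otherwise they play eight arbitrary rounds and then run epochs $n=8,16,\dots$ in *stochastic mode*.

**Sampling.** Agent $v$ stores gap estimates $\lambda_i$, initially zero. Its *candidates* are $S^v=\{i:\lambda_i=0\}$. Throughout epoch $n$ it plays each $i\notin S^v$ with probability
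$$p^v(i)=\min\left\{\frac1{2K},\ \frac{\Lambda n}{b_i^2}\left(\frac1{\min\{V,n\}}+\frac{\mathbf 1\{b_i\le16n/W\}}{Wd_v}\right)\right\},\qquad b_i=n\lambda_i+R.\tag{3}$$
The remaining mass, at least $1/2$, is uniform on $S^v$.

**Estimates.** For a set $A$ of agents and an interval $J$ inside an epoch, define
$$Z_{A,J}(i)=\min\Big\{|J|,\ \frac1{|A|}\sum_{u\in A,\,t\in J}\frac{X_t^u(i)\mathbf 1\{I_t^u=i\}}{p^u(i)}\Big\},\qquad \omega_{A,J}(i)=c_1\sqrt{\frac{\Gamma|J|}{|A|\min_{u\in A}p^u(i)}} .$$
The *certificate* of $A$ on $J$ is $(Z_{A,J}(i)-\omega_{A,J}(i)-c_1\sqrt{\Gamma T})_+$.

**Elimination.** In the second half of epoch $n$, each $(n/8)$-cell $A$ uses one pass to pool its data from the first half $J$. Put $r=2c_1\sqrt{\Gamma\max_{u\in A}|S^u|/(n|A|)}$. The cell takes the coordinatewise maximum of its members' vectors $\lambda$ and estimates each remaining candidate by $Z_{A,J}(i)/|J|$. A candidate with empirical gap $x>6r$ gets $\lambda_i=x/2$. All members adopt the result for the next epoch.

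**Sharing certificates.** A *dyadic interval* is an interval $J=(jw,(j+1)w]$ inside an epoch $n$, with $w$ a power of two. It is *long* if $w\ge n/W$ and *short* otherwise. Agent $v$ obtains three kinds of certificates.

- On any interval inside an epoch, it uses its own data, with $A=\{v\}$.
- On a long interval with $w\ge4$, it uses its $(w/4)$-cell, pooled in the next $w$ rounds.
- Each dyadic $J$ has a fixed set $Q_J$ of *speakers*, chosen in Lemma B.1. They send their sums and probabilities to all neighbors at the end of $J$. Agent $v$ listens to those in $\mathcal M(v)$ and uses $A_{v,J}=\{v\}\cup(Q_J\cap\mathcal P(v))$.

Agents also keep lower bounds $F_t^v(i)$ on the cumulative losses. A speaker $u$ in round $s+1$ includes $F^u_s$ in its packet. After round $t$, agent $v$ sets $F_t^v(i)$ to the largest value obtainable from a received $F_s^u(i)$, or from $F_0=0$, by adding its certificates on disjoint subintervals of $(s,t]$.

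**Mode switch.** An agent raises an alarm if a stochastic-mode packet is missing, if no candidate remains, or if
$$\sum_{s\le t}X_s^v(I_s^v)-\min_iF_t^v(i)>c_4\Lambda\Gamma R.\tag{4}$$
Put $q=4\lceil\sqrt K\rceil$ and $P=\max\{q,\lceil T/B\rceil\}$. Every $P$ rounds, each $\lceil\sqrt K\rceil$-cell runs a *poll*, a pass that asks whether any member has raised an alarm. An alarmed agent leaves stochastic mode, keeps serving in polls, and runs Exp3 tuned to $2P$ rounds.

After a positive poll, the whole cell leaves stochastic mode and runs the block learner of Lemma A.1 with blocks of $q$ rounds. An agent that misses a packet of a poll or of this learner ends all communication and restarts Exp3 for the remaining rounds.

## 4 Main Results

We first state the upper bounds. Both assume that the agents know $G$. We do not optimize packet size.

**Theorem 4.1 (Asymptotic Upper Bound).** *Fix $G$, $K$ and $B\ge1$. For all sufficiently large $T$, each agent of Algorithm 1 sends and listens in $\mathcal O(B\log T)$ rounds. Its regret against adaptive losses is $\mathcal O(\sqrt{KT\log K})$, even over unreliable links. On each stochastic instance with a unique best arm,*
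$$\limsup_{T\to\infty}\frac{R^v(T)}{\log T}\le C\Big(\frac HV+\sum_{i:\,0<\Delta_i\le1/B}\frac1{B\Delta_i}\Big).$$

**Theorem 4.2 (Finite-Horizon Upper Bound).** *Let $B\ge1$ and $R\ge R^{\rm adv}+\min\{T/B,\sqrt{KT/B}\}$. Under stochastic losses, agent $v$ of Algorithm 2 has $\widetilde{\mathcal O}(B)$ sending rounds and $\widetilde{\mathcal O}(Bd_v)$ listening rounds in expectation, and*
$$R^v(T)=\widetilde{\mathcal O}\big(\sqrt K+R^{\rm sto}+\Psi_v\big),\qquad \Psi_v=\frac1{Bd_v}\sum_{i:\,g_i\le1/B}\frac{\Delta_i}{g_i^2}.$$
*Against adaptive losses, its regret is $\widetilde{\mathcal O}(R)$ over reliable links and $\widetilde{\mathcal O}(R+\sqrt{KT})$ over unreliable links.*

The lower bound allows a known graph, shared randomness, unlimited packets and data-dependent communication times. It restricts communication only on the stochastic instance under consideration.

**Theorem 4.3 (Instance-Wise Lower Bound).** *Fix a graph, a set $A$ of agents, an agent $v\in A$, a Bernoulli instance $\mu$ and $R\ge\sqrt T$. Suppose an algorithm satisfies one of the following.*

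*(i) Costly listening. It has $R^v(T)\le R$ for all oblivious losses. Under $\mu$, the expected number of rounds in which a member of $A$ listens on a link leaving $A$ is at most $L$.*

*(ii) Silent failures. It has $R^v(T)\le R$ for all oblivious losses when the links leaving $A$ fail from any fixed round on. Under $\mu$ with reliable links, the expected number of rounds in which a packet enters $A$ is at most $L$.*

*Put $k_i=1+\lfloor\log_2(g_iT/R)\rfloor$ and $\sigma_i=1+L/k_i$. Let $N_i$ count the plays of arm $i$ by members of $A$. Then*
$$\mathbb E_\mu N_i\ge2^{-27}\,\frac{k_i}{\sigma_i\,g_i^2}\qquad\text{whenever }\sigma_ig_i\le2^{-10}.$$

For $A=\{v\}$, this matches $\Psi_v$ with $d_v=1$ arm by arm, up to logarithmic factors in regret and communication. The condition on $R$ in Theorem 4.2 is also needed when $d_v=1$. On the instance with equal means, $\sum_iN_i=T$ forces $R\ge c\min\{T/(1+L),\sqrt{KT/(1+L)}\}$. The term $R^{\rm adv}$, capped at $T$, is necessary on a path (Anonymous, 2027, Theorem 4.2).

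**Corollary 4.4 (The Optimal Speedup).** *Fix $G$, $K$, $B\ge1$ and a Bernoulli instance $\mu$ with a unique best arm and all gaps below $2^{-13}/B$. Consider algorithms in which, for large $T$, every agent has oblivious regret at most $T^{0.9}$ and at most $B\log T$ expected listening rounds under $\mu$. Under $\mu$, all of them satisfy*
$$\liminf_{T\to\infty}\frac{\max_vR^v(T)}{\log T}\ge\frac{cH}{\min\{V,B\}}.$$
*One of them, which does not depend on $\mu$, has limit superior at most $CH/\min\{V,B\}$.*

With $\mathcal O(\log T)$ listening rounds, an arbitrarily large robust network thus gains only a constant factor over isolated agents on these instances.

**Corollary 4.5 (The Cost of the Bounds in (1)).**

*(a) On every graph, an agent that satisfies (1) and has at most $L$ expected listening rounds on every stochastic instance has $1+L=\widetilde\Omega(B^*)$. Algorithm 2 attains (1) with $L=\widetilde{\mathcal O}(B^*)$.*

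*(b) Suppose an algorithm satisfies the stochastic bound in (1) with $\mathcal O(\log T)$ expected sending rounds per agent. If $V$ and $T$ exceed a polylogarithmic threshold, then each leaf has regret $\widetilde\Omega(T)$ for some oblivious losses and some failure time of its link.*

**Corollary 4.6 (Unreliable Links).** *Let $B\ge1$ and $R\ge\sqrt T$. Suppose each agent has at most $B$ expected sending rounds on stochastic instances and oblivious regret at most $R$ over unreliable links. Then every agent $v$ has*
$$R^v(T)\ge\frac{cH}{B|\mathcal N(v)|}$$
*on every Bernoulli instance whose positive gaps lie in $[R/T,\ 2^{-11}/(B|\mathcal N(v)|)]$. Conversely, with $\widetilde{\mathcal O}(B)$ sending rounds, Algorithm 2 gives all agents stochastic regret $\widetilde{\mathcal O}(\sqrt K+H/\min\{V,B|\mathcal N(v)|\})$ and adaptive regret $\widetilde{\mathcal O}(\sqrt{KT})$ over unreliable links.*

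These results are consistent with Anonymous (2027), whose model has free listening and reliable links. That algorithm also works on an unknown graph, and we leave open whether our upper bounds extend to that setting.

## References

Anonymous. Nearly optimal best-of-both-worlds individual regret in cooperative bandits. Submitted to *ICLR*, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.

I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*, 2025.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

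N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.

S. Chatterjee, R. Gmyr, and G. Pandurangan. Sleeping is efficient: MIS in O(1)-rounds node-averaged awake complexity. *PODC*, 2020.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

N. Karpov and Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. *AAAI*, 2024.

U. Madhushani, A. Dubey, N. Leonard, and A. Pentland. One more step towards reality: Cooperative bandits with imperfect communication. *NeurIPS*, 2021.

E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. *COLT*, 2026.

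C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.

J. Yi and M. Vojnović. On regret-optimal cooperative nonstochastic multi-armed bandits. *AAMAS*, 2023.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

# Appendix

## A Proof of Theorem 4.1

### A.1 Supporting Lemmas

The first lemma is standard (compare Cesa-Bianchi et al., 2019; Anonymous, 2027, Proposition C.12). We need it at stopping times.

**Lemma A.1 (Block Learner).** *Let the agents of $A$ play a common distribution $p$ in each block of $q$ rounds. Two copies of exponential weights supply $p$ for alternate blocks. Each is updated with $U(i)=\sum_t\hat\ell_t(i)$, summed over its block and pooled during the next, where*
$$\hat\ell_t(i)=\frac1{|A|\,p(i)}\sum_{u\in A}X_t^u(i)\mathbf 1\{I_t^u=i\}.$$
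*With the learning rate tuned to $m$ rounds, each member's expected regret to a fixed arm, up to any stopping time within $m$ rounds, is $\mathcal O(\sqrt{(K/|A|+q)m\log K})$. The same holds for Exp3, with $|A|=q=1$.*

*Proof.* Set the estimates to zero after the stopping time. Before it they are conditionally unbiased. The draws are independent given the losses, so $\mathbb E[\hat\ell_t(i)^2\mid\mathcal F_{t-1}]\le1+1/(|A|p(i))$. Given the start of the block, a product of estimates from two different rounds has mean at most one. A block of $q'\le q$ rounds therefore has $\mathbb E\sum_ip(i)U(i)^2\le q'(K/|A|+q)$. The exponential-weights inequality for nonnegative losses bounds the regret by $2\eta^{-1}\log K+\frac\eta2(K/|A|+q)m$. Optimize $\eta$. ∎

For large $T$, Stage 1 ends before $T_0$, each window is longer than $V$, and $\lambda_i\ge2r_{\lceil\log T\rceil}\ge1/\log T$. Hence $a\le16\log T$ and $p\le CW\log^4T/n$. The testing probabilities thus sum to $o(1)$. The expected number of test plays is at most $CKW\log^5T\le T_0$ in every regime.

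**Lemma A.2 (Detector).** *Fix an agent, a period and an arm $i\ne\hat\imath$.*

*(a) If $s\le s'$ are stopping times such that the agent plays all rounds of $(s,s']$ in this period without having switched, then $\mathbb E[\sum_{s<t\le s'}(h_i-\ell_t(i))\mid\mathcal F_s]\le4D$.*

*(b) Under stochastic losses with $\mu_i\ge h_i$, the expected number of tests of $i$ in the period is at most $ea^2$.*

*Proof.* If $a\le1$, then $w\le D$ and there are no tests, so both claims hold. Let $a>1$ and $\phi(y)=\arctan(y/a)$. For $|y'-y|\le1$ we have
$$|\phi''(y')|\le\frac1{a^2+y'^2}\le\frac3{a^2+y^2}.$$
Since $\phi$ is increasing, Taylor's theorem gives, for $|z|\le1$,
$$\phi((Y+z)_+)-\phi(Y)\ge\frac{az-3/2}{a^2+Y^2}.$$
Take $z=h_i-X$ and multiply by the testing probability. The conditional expected increase of $\phi(Y)$ in round $t$ is at least $(h_i-\ell_t(i))/D-3/(2w)$. Since $0\le\phi(Y)\le\pi/2$, optional stopping proves (a) with constant $(\pi+3)/2<4$.

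For (b), use $(Y+z)_+^2\le Y^2+2Yz+1$ and $\mathbb Ez\le0$. The mean of $a^2+Y^2$ grows by a factor of at most $1+1/w$ per round. Thus $\mathbb Ep\le ea^2/w$ in each of the $w$ rounds. ∎

### A.2 Individual Regret under Stochastic Losses

By Hoeffding's inequality, all Stage 1 estimates are within $r_j$ of their means, except with probability $o(1/T)$. On this event the best arm survives, and arm $i$ is removed once $10r_j\le\Delta_i$. Each agent plays it at most $200\log T/(V\Delta_i^2)+\nu$ times in batches. For a fixed instance there are $\mathcal O(\sqrt{\log T})$ passes. Stage 1 therefore costs at most $200H\log T/V+o(\log T)$.

At removal we have $r_j\le x/8$. Hence $\mu_i\ge\tilde\mu_i-x/8$, $\mu_*\le\tilde\mu_i-7x/8$ and $\Delta_i\le5x/4$. In terms of the stored values,
$$\mu_*+2\lambda_i\le h_i\le\mu_i-\lambda_i,\qquad\lambda_i\ge\Delta_i/5 .$$

If $Y$ exceeds $y=\log^2T$, some run of $m$ consecutive observations of arm $i$ has $\sum(h_i-X)>y$. For a given run, the Azuma–Hoeffding inequality bounds this probability by $\exp(-2(y+m\lambda_i)^2/m)\le\exp(-8y\lambda_i)$. The summands in (2) have conditional mean at most $-\min_i\lambda_i/2$ for large $T$, so the same argument applies with $y=T_0$. By a union bound, the probability that anyone switches is $o(1/T)$.

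By Lemma A.2(b), the expected number of tests of $i$ in an epoch is at most
$$(n/w)\,ea^2=256e\,(w/n)\,\lambda_i^{-2}.$$
Agent $v$ is the sentinel, with $w/n=1$, with probability $1/V$. Otherwise $w/n=1/W$, and it tests $i$ only if $\lambda_i<16/W$, which implies $\Delta_i\le1/B$. Multiplying by $\Delta_i$ and summing over at most $\log_2T$ epochs proves the stochastic bound.

### A.3 Individual Regret under Adaptive Losses

Fix an agent $v$ and a comparator $i$. Let $\tau\le T$ be the last round before $v$ switches. Stage 1 costs at most $T_0$, and the rounds after $\tau$ cost $\mathcal O(\sqrt{KT\log K})$.

Condition on $\mathcal F_{T_0}$ and suppose $\tau>T_0$. If $i=\hat\imath$, Stage 2 costs at most the expected number of tests, which is at most $T_0$. So assume $i\ne\hat\imath$.

Let $\rho$ be the last round before the sentinel switches, clipped to $[T_0,\tau]$. If $\rho>T_0$, both agents received every pass and hold the same $h_i$ and $\lambda_i$. Apply Lemma A.2(a) to the sentinel in each epoch that meets $(T_0,\rho]$. The resulting bounds sum to at most $\sum_{n<\tau}\lambda_in/4\le\lambda_i\tau/2$, where $n$ runs over powers of two.

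Agent $v$ misses the first heartbeat scheduled to start after the sentinel switches. Hence $(\rho,\tau]$ meets at most two windows. Apply the lemma to $v$ in each window that meets this interval. These bounds also sum to at most $\lambda_i\tau/2$. In both applications, whether a piece is nonempty is known at its starting time. Therefore
$$\mathbb E\sum_{T_0<t\le\tau}(h_i-\ell_t(i))\le\lambda_i\,\mathbb E\tau .$$
Test (2) did not fire before round $\tau$, so
$$\sum_{T_0<t\le\tau}(X_t^v(I_t^v)-h_i)\le T_0+1-\lambda_i(\tau-T_0).$$
Adding the two bounds shows that Stage 2 costs at most $2T_0+1$. The argument allows arbitrary packet losses.

Finally, there are at most $\lceil\log T\rceil$ passes and $W\log_2T$ heartbeats. This completes the proof. ∎

## B Proof of Theorem 4.2

The theorem is immediate if $T\le\max\{8,\sqrt K\}$. Otherwise the hypothesis on $R$ gives
$$R\ge\sqrt T,\qquad R\ge\sqrt K+\sqrt{KT/V},\qquad R\le T/B\ \Longrightarrow\ R\ge\sqrt{KT/B}.\tag{5}$$

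### B.1 Supporting Lemmas

**Lemma B.1 (Speakers).** *The sets $Q_J$ can be chosen so that the following hold.*

*(a) Each agent belongs to $\mathcal O(W\Gamma^2)$ of them.*

*(b) For each $v$ and each short $J$ of length $w$ in epoch $n$, we have $|A_{v,J}|\ge|\mathcal P(v)|Ww/(c_2\Gamma n)$.*

*(c) Suppose $|\mathcal P(v)|<d_v/2$, $16\le t\le T$ and $z=\lceil c_2\Gamma t/(Wd_v)\rceil\le t/2$. Then a member of $\mathcal M(v)\setminus\mathcal P(v)$ speaks in $(t-z,t]$.*

*Proof.* Put each agent in $Q_J$ independently with probability $\min\{1,Ww/n\}$. For each epoch and length, an agent is selected at most $W$ times in expectation, so (a) follows from Chernoff's bound.

In (b), the mean of $|Q_J\cap\mathcal P(v)|$ is $m=|\mathcal P(v)|Ww/n$. If $m\le c_2\Gamma$, use $|A_{v,J}|\ge1$. Otherwise the count is at least $m/2$ except with probability $e^{-c_2\Gamma/8}$.

In (c), the unit intervals alone bound the failure probability by $e^{-c_2\Gamma/2}$. By a union bound, all three properties hold together with positive probability. ∎

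**Lemma B.2 (Estimates).** *With probability at least $1-1/T$, every estimate formed by the algorithm satisfies*
$$\Big|Z_{A,J}(i)-\sum_{t\in J}\ell_t(i)\Big|\le\omega_{A,J}(i)+c_1\sqrt{\Gamma T},$$
*without the last term under stochastic losses. On the same event, each agent's cumulative loss stays within $c_1\sqrt{\Gamma T}$ of the sum of its conditional means.*

*Proof.* We use Freedman's (1975) inequality. For martingale differences bounded by $y$ with total conditional variance at most $s^2$, the absolute sum exceeds $s\sqrt{2x}+2yx/3$ with probability at most $2e^{-x}$.

Condition on the start of the epoch, which fixes $p=\min_{u\in A}p^u(i)$. Stop the sum if a member leaves stochastic mode, since the estimate is then never formed. In each round, reveal the losses and then the members' draws one at a time. The terms
$$|A|^{-1}X_t^u(i)\big(\mathbf 1\{I_t^u=i\}/p^u(i)-1\big)$$
are martingale differences with $s^2=|J|/(|A|p)$ and $y=s^2/|J|$.

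If $s\sqrt\Gamma\le|J|$, their sum is at most $\omega_{A,J}(i)$ in absolute value, except with probability $(KVT)^{-10}$. Truncation at $|J|$ cannot increase the error. If $s\sqrt\Gamma>|J|$, truncation makes the claim trivial. Azuma's inequality compares the members' average realized losses with $\ell_t(i)$, and it also gives the last assertion.

Under stochastic losses the members' observations are independent, so we center them directly at $\mu_i$ and omit the Azuma step. A union bound over the fixed family of triples $(A,J,i)$ finishes the proof. ∎

The complement of this event adds at most one to each expected regret and round count.

### B.2 Individual Regret under Stochastic Losses

We work on the event of Lemma B.2.

**Lemma B.3 (Cost of Sampling).** *Up to the first alarm, all best arms are candidates, and every noncandidate has $\Delta_i/3\le\lambda_i\le\Delta_i$. The sum of agent $v$'s conditional expected gaps is at most $C\Lambda\Gamma(\sqrt K+R^{\rm sto}+\Psi_v)$, which is $\mathcal O(\Lambda\Gamma R)$.*

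*Proof.* Coordinatewise maxima preserve the invariant. A remaining candidate has $p^u(i)\ge1/(2|S^u|)$ at each member $u$, so its estimated mean has error at most $r$. Thus $|x-\Delta_i|\le2r$. If $x>6r$, then $2x/3\le\Delta_i\le4x/3$, which preserves the invariant. Survivors have $\Delta_i\le8r$.

*Candidates.* In epoch $2n$ they cost at most $16nr\le C\sqrt\Gamma(\sqrt K+\sqrt{Kn/V})$. This gives the gap-free bound. It also bounds the cost of each epoch $n<32V$ by $C\sqrt{\Gamma K}$.

In epochs $n\ge16V$ all agents share one candidate set $S_n$. Let $\delta_n$ be the bound $8r$ on its gaps. Then $\delta_{2n}^2=\theta|S_n|/n$, where $\theta=256c_1^2\Gamma/V$. The fraction $f_n$ of suboptimal arms in $S_n$ is nonincreasing, and $f_n|S_n|\le H\delta_n$. Candidates cost at most $y_n=n\delta_nf_n$ in epoch $n$, and
$$y_{2n}^2\le4\theta n f_n^2|S_n|\le4\theta H\,y_n .$$
Hence $y_{2n}\le\max\{y_n,4\theta H\}$. The first of these $y_n$ is at most $C\sqrt{\Gamma K}$. Every epoch therefore costs at most $C\Gamma(\sqrt K+R^{\rm sto})$.

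*Other arms.* Here $b_i\ge(n\Delta_i+R)/3\ge ng_i/3$. By (3), arm $i$ costs at most
$$9\Lambda\left(\frac1R+\frac{\Delta_i}{Vg_i^2}+\frac{\Delta_i\,\mathbf 1\{g_i\le48/W\}}{Wd_v\,g_i^2}\right)$$
per epoch. Since $\Delta_i/g_i^2\le\min\{1/\Delta_i,T/R\}$, (5) shows that the three terms sum over arms to at most $\sqrt K$, $R^{\rm sto}$ and $\Psi_v$.

If $\Psi_v>0$, then $R\le T/B$, and (5) gives $\Psi_v\le KT/(BR)\le R$. Summing over the $\mathcal O(\Gamma)$ epochs proves the lemma. ∎

**Lemma B.4 (Accuracy of the Lower Bounds).** *If no alarm occurs before the end of round $t$, then $F_t^v(i)\ge t\mu_*-C\Gamma^2R$ for all $v$ and $i$.*

*Proof.* Fix $i$ and put $\beta_t=t\Delta_i+R$. Every agent has $b_i\le\beta_t$ in every epoch so far. The *shortfall* of a certificate or lower bound is the true cumulative mean minus its value. For a certificate it is at most $\min\{|J|,\,2\omega_{A,J}(i)+2c_1\sqrt{\Gamma T}\}$.

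Suppose that $J$ lies in epoch $n$ and that, for some $\sigma$,
$$\min_{u\in A}p^u(i)\ge\min\Big\{\frac1{2K},\frac{\Lambda n}{\sigma\beta_t^2}\Big\},\qquad\frac{|J|}{|A|}\le\frac{C\Gamma n}\sigma,\qquad\sqrt{\frac{Kn}\sigma}\le R.\tag{6}$$
Then the shortfall is at most $\xi_t=C\Gamma(R+\beta_t/\sqrt\Lambda)$. A long interval has $|J|/|A|\le w/V+4$, so it satisfies (6) with $\sigma=\min\{V,n\}$.

Call the dyadic interval $(jw,(j+1)w]$ *ripe* if $(j+2)w\le t$. Its certificates have then arrived. The maximal ripe intervals are disjoint and cover all but at most nine of the first $t$ rounds. Each is a whole epoch or has an unripe parent, and in the latter case $t-jw<4w$. There are thus at most three of each length. A short one has $w\le n/(2W)$, so it lies in the last $2t/W$ rounds.

*Case 1: $\beta_t\ge4t/W$.* Use only the long intervals. The shortfall of $F_t^v(i)$ is at most $\beta_t/2+C\Gamma\xi_t$.

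In the remaining cases $\beta_t<4t/W$. Then $t>16$ and $R\le T/B$, so $R\ge\sqrt{KT/B}$. Every epoch meeting $(t/2,t]$ has $n>t/4$. In these epochs the indicator in (3) equals one at every agent.

*Case 2: $|\mathcal P(v)|\ge d_v/2$ or $d_v\le c_2\Gamma$.* Each short interval has $|A_{v,J}|\ge d_vWw/(2c_2\Gamma n)$. This follows from Lemma B.1(b) under the first condition, and from $|A_{v,J}|\ge1$ under the second. Peers have $d_u\le2d_v$, so (6) holds with $\sigma=2Wd_v$. Using all maximal ripe intervals gives shortfall at most $C\Gamma\xi_t$.

*Case 3: neither condition holds.* The number $z$ in Lemma B.1(c) is at most $\lceil t/W\rceil\le t/2$. Hence $v$ has received some $F_s^u(i)$ with $d_u>2d_v$ and $t-z\le s<t$. It covers $(s,t]$ with at most two of its own certificates. If $z=1$, their shortfall is at most one. Otherwise they satisfy (6) with $\sigma=Wd_v$. The shortfall of $F_t^v(i)$ thus exceeds that of $F_s^u(i)$ by at most $2\xi_t$.

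Repeat the argument at $(u,s)$. Since $d_u>2d_v$, Case 3 occurs at most $\log_2V$ times before Case 1 or Case 2 applies. Both $\beta_t$ and $\xi_t$ are nondecreasing in $t$, so the total shortfall is at most $\beta_t/2+C\Gamma\xi_t$. For large $c_3$ this is at most $\beta_t+C\Gamma^2R$. The claim follows from $t\mu_i-\beta_t=t\mu_*-R$. ∎

Before the first alarm, no packet is missing and no candidate set is empty. By Lemmas B.2–B.4, the left side of (4) is at most $C\Lambda\Gamma R$. For large $c_4$ there is therefore no first alarm, and Lemma B.3 gives the stochastic bound.

### B.3 Individual Regret under Adaptive Losses

On the event of Lemma B.2, no certificate exceeds the cumulative mean loss on its interval. Losses are nonnegative, so induction gives $F_t^v(i)\le\sum_{s\le t}\ell_s(i)$, whichever packets are dropped. By (4), the expected regret to any fixed arm before the agent leaves stochastic mode is at most $c_4\Lambda\Gamma R+C$.

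An alarmed agent waits at most $2P$ rounds for a poll to finish or fail. By Lemma A.1, this costs at most $\min\{2P,\,C\sqrt{KP\log K}\}=\widetilde{\mathcal O}(R)$. Its cell has $K/|A|+q\le K/V+C\sqrt K$, so the block learner costs $\widetilde{\mathcal O}(R^{\rm adv})$. This proves the bound over reliable links.

Over unreliable links, apply Lemma A.1 up to the first time a member of the cell misses a packet of a poll or of the block learner. That member is silent afterwards, so the next full pass reaches nobody. Every member thus plays at most $2q$ further rounds of the block learner. The final run of Exp3 costs $\widetilde{\mathcal O}(\sqrt{KT})$.

### B.4 Communication Cost Analysis

Without alarms, each epoch has one elimination pass and at most $2W$ passes for long intervals. There are $\mathcal O(B)$ polls in total. By Lemma B.1(a), agent $v$ speaks $\mathcal O(W\Gamma^2)$ times and listens to speakers $\mathcal O(d_vW\Gamma^2)$ times. This completes the proof. ∎

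## C Lower Bounds

### C.1 Proof of Theorem 4.3

Fix an arm $i$ with $\sigma_ig_i\le2^{-10}$, and drop the subscript from $\Delta_i,g_i,k_i,\sigma_i$. Call the rounds counted by $L$ *contacts*. Put
$$M=1+\lfloor2L/k\rfloor,\qquad\varepsilon=128Mg,\qquad N=\lfloor(32\varepsilon)^{-2}\rfloor .$$
Then $2L/k\le M\le2\sigma$ and $\Delta\le\varepsilon\le1/4$.

**The windows.** For $j=0,\dots,k-1$, let $n=T/2^j$ and split the real interval $(n/2,n]$ into $M$ equal parts. The integers in these parts form $kM$ disjoint windows.

The definition of $k$ gives $n\ge R/g\ge512M$. A window $J=(a,a+w]$ at scale $n$ therefore has $w\ge n/(4M)$ and $a\Delta+R\le2ng$. Consequently,
$$\varepsilon w\ge16(a\Delta+R),\qquad N\le\frac{w^2}{(512R)^2}\le\frac w2,\tag{7}$$
where the last step uses $w\le T\le R^2$.

**An alternative for one window.** Fix $J$ and define the following oblivious losses. Through round $a$ they follow $\mu$. During $J$, the Bernoulli mean of arm $i$ is $\mu_*-\varepsilon$ at every agent, and the other arms are unchanged. After $J$ all losses are zero. In case (ii), the links leaving $A$ also fail from round $a+1$ on.

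**An isolated experiment.** Run the whole system under $\mu$ through round $a$. Then continue only the agents of $A$ through $J$, with nothing arriving from outside. Their observations of arm $i$ in $J$ are read successively from an independent Bernoulli sequence, ordered by round and then by agent. Write $\mathbb Q_0$ for the law when this sequence has mean $\mu_i$, and $\mathbb Q_1$ when it has mean $\mu_*-\varepsilon$.

Let $\mathcal E$ be the event that the members play $i$ at most $N$ times in $J$. In case (i), $\mathcal E$ also requires that no member listens on a link leaving $A$ during $J$.

To decide $\mathcal E$, we can stop before reading entry $N+1$. So $\mathcal E$ depends only on the first $N$ entries and on independent randomness that has the same law in both experiments. One entry has divergence
$$\mathrm{kl}(\mu_*-\varepsilon,\mu_i)\le\frac{(\Delta+\varepsilon)^2}{\mu_i(1-\mu_i)}\le32\varepsilon^2 .$$
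Pinsker's inequality gives $|\mathbb Q_0(\mathcal E)-\mathbb Q_1(\mathcal E)|\le4\varepsilon\sqrt N\le1/8$.

**Robustness makes $\mathcal E$ unlikely.** Couple the run on the alternative with the experiment $\mathbb Q_1$. In case (ii), the members of $A$ behave identically in both through the end of $J$. In case (i) they do so on $\mathcal E$, because a decision to listen is made before anything is heard.

On $\mathcal E$, agent $v$ plays other arms at least $w/2$ times in $J$. Each such play costs at least $\varepsilon$ in mean against arm $i$. Rounds up to $a$ contribute at least $-\Delta$ each, and no later round contributes negatively. Hence
$$R\ge\frac{\varepsilon w}2\,\mathbb Q_1(\mathcal E)-a\Delta .$$
By (7), $\mathbb Q_1(\mathcal E)\le1/8$, and so $\mathbb Q_0(\mathcal E)\le1/4$.

**Returning to the stochastic instance.** Within $A$, the actual run under $\mu$ agrees with the experiment $\mathbb Q_0$ until the first contact in $J$. Let $N_J$ count the members' plays of $i$ in $J$. Then
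$$\mathbb P_\mu(N_J\le N\text{ and no contact in }J)\le\mathbb Q_0(\mathcal E)\le1/4 .$$
Since $N+1\ge(32\varepsilon)^{-2}$, it follows that
$$\mathbb E_\mu N_J\ge(32\varepsilon)^{-2}\big(3/4-\mathbb P_\mu(\text{contact in }J)\big).$$
The windows are disjoint, so their contact probabilities sum to at most $L\le kM/2$. Summing over the windows gives
$$\mathbb E_\mu N_i\ge\frac{kM}{4(32\varepsilon)^2}=\frac k{2^{26}Mg^2}\ge\frac k{2^{27}\sigma g^2}.\qquad∎$$

### C.2 Proofs of the Corollaries

**Corollary 4.4.** Take $R=T^{0.9}$. For each suboptimal arm, $g_i\to\Delta_i$ and eventually $k_i\ge(\log T)/7$.

With $A=\{v\}$ and $L=B\log T$, we have $\sigma_i\le8B$, and $\sigma_ig_i\le2^{-10}$ for large $T$. Theorem 4.3(i) gives $R^v(T)\ge cH\log T/B$. With $A$ equal to the set of all agents and $L=0$, it gives $\sum_vR^v(T)\ge cH\log T$. These two bounds prove the lower bound.

For the upper bound, let $C_0\ge1$ be the constant in the round count of Theorem 4.1. If $B\ge C_0$, run Algorithm 1 with parameter $B/C_0$. Otherwise let each agent run Tsallis-INF alone. It has adversarial regret $\mathcal O(\sqrt{KT})$, and $\limsup R^v(T)/\log T\le CH$ when the best arm is unique (Zimmert & Seldin, 2021). ∎

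**Corollary 4.5.** Let agent $v$ have stochastic regret at most $\kappa(\sqrt K+R^{\rm sto})$, where $\kappa\ge1$. Suppose hypothesis (i) or (ii) holds with $A=\{v\}$ on all Bernoulli instances. We claim that
$$1+L\ge\frac c\kappa\min\Big\{V,\frac TR\Big\}.\tag{8}$$
This is immediate if $(1+L)R/T>2^{-11}$. Otherwise give $K-1$ arms the gap $R/T$, so that $g_i=2R/T$, $k_i=2$ and $H=(K-1)T/R$. Theorem 4.3 yields
$$\frac{2^{-28}H}{1+L}\le R^v(T)\le\kappa\Big(\sqrt K+\frac HV\Big).$$
Divide by $H$ and use $\sqrt K/H\le2R/T$ to obtain (8).

For (a), apply (8) with polylogarithmic $\kappa$ and $R=\kappa R^{\rm adv}$. For the converse, use Theorem 4.2 with $B=B^*$, $d_v=1$ and $R=2R^{\rm adv}$. Either $B\ge T/R^{\rm adv}$, in which case $\Psi_v=0$, or $B=V$, in which case $\Psi_v\le R^{\rm sto}$. The condition on $R$ holds in both cases.

For (b), a leaf receives packets in $L=\mathcal O(\log T)$ rounds in expectation. Let $R$ be the larger of $\sqrt T$ and its worst-case regret under a failure of its link. Once $V$ and $\sqrt T$ exceed $\kappa(1+L)/c$, (8) forces $R\ge cT/(\kappa(1+L))>\sqrt T$. ∎

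**Corollary 4.6.** Agent $v$ receives packets in at most $L=B(|\mathcal N(v)|-1)$ rounds in expectation. Thus $\sigma_i\le B|\mathcal N(v)|$. Every suboptimal arm has $g_i\le2\Delta_i$ and $\sigma_ig_i\le2^{-10}$, so Theorem 4.3(ii) gives $R^v(T)\ge2^{-29}H/(B|\mathcal N(v)|)$.

For the converse, apply Theorem 4.2 with $R=3\sqrt{KT}$ and $d_v=|\mathcal N(v)|$, and use $\Psi_v\le H/(Bd_v)$. ∎
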